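# An output-feedback MPC strategy with bounded conservatism for systems with dynamic norm-bounded uncertainty

Claude

*Autonomous unpublished manuscript*

**Abstract.** A model predictive controller is proposed for linear plants with one norm-bounded uncertainty block, partial state measurements, and input, output and input-rate constraints. Its design is convex. When the design is feasible, the scheme is recursively feasible, satisfies the constraints and drives the state to zero. The main contribution is a converse. Suppose that the plant is stabilizable and that some causal controller, linear or not, meets tightened constraints at bounded cost. This controller must tolerate dynamic uncertainty of gain $1+\varepsilon$, $0<\varepsilon\le1$, and summable errors on the unmeasured states, and it must leave the uncertainty channel excited. Then the design is feasible. The tightening factor is $O(n^2\varepsilon^{-3/2}\log\Gamma)$, where $n$ counts states and inputs and $\Gamma$ is a normalized ratio of cost to excitation. If the unmeasured states are perturbed only at the initial time, no polynomial-time design has such a guarantee unless P = NP.

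## 1 Introduction

Robust Model Predictive Control (MPC) enforces hard constraints by keeping its predictions at a distance from them. When the state is partly measured and the model is uncertain, this back-off comes from sufficient conditions. If those conditions fail, the designer does not learn whether the specification or the method is at fault.

Linear Matrix Inequality (LMI) designs for norm-bounded uncertainty and state feedback appear in [1, 2]. Output feedback is treated in [3] by an observer and a tube, in [4] for unstructured model errors, and in [5] with estimation bounds updated on-line. Franzè, Mattei, Ollio and Scordamaglia [6] avoid the observer and include input-rate limits. Their Theorem 1 states that their algorithm, if initially feasible, remains feasible, satisfies the constraints and stabilizes the plant. It requires a static output gain with a block-diagonal Lyapunov matrix, and its on-line conditions bound the uncertainty pointwise in time.

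The closest later work is by Schwenkel, Köhler, Müller and Allgöwer [7]. It covers exponentially weighted integral quadratic constraints and persistent disturbances, with a dynamic controller obtained by the alternating synthesis of [8]. Small-gain conditions for MPC with moving horizon estimation are given in [9]. All these results assume feasible design conditions. To our knowledge, none bounds their loss against arbitrary causal controllers. Without hard constraints, Savkin and Petersen [10] showed that nonlinear controllers offer no advantage for absolute stabilization. With peak objectives, however, nonlinear controllers can do better [11].

This paper obtains recursive feasibility, constraint satisfaction and stability without the static gain of [6], and adds a converse. If a causal controller keeps the constrained signals in tubes of widths $\omega_i$, then back-offs $\kappa\omega_i$ suffice for the proposed scheme, provided they fit in the constraints. The factor $\kappa$ is explicit and depends neither on the horizon nor on the number of constraints. The quadratic cost is matched up to an explicit factor at the same time.

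The competing controller must withstand slightly enlarged dynamic uncertainty and summable errors on the unmeasured states, and it must excite the uncertainty. Theorem 1 gives the precise conditions. Theorem 2 shows that the later errors cannot be left out.

The controller is assembled from known ingredients: $H_\infty$ and multi-objective LMIs [12, 13], and a tube with a penalized initial state [14]. The new part is Section 4, which turns a certificate of LMI infeasibility into disturbances that defeat every causal controller.

## Notation and preliminary results

We write $\|\cdot\|$ for the Euclidean and spectral norms, $\|\cdot\|_F$ and $\|\cdot\|_*$ for the Frobenius and nuclear norms, and $\|x\|_P^2=x^TPx$. A tuple $(a,b)$ denotes vertical stacking.

*Parrott's theorem* [15]. For linear maps between finite-dimensional Euclidean spaces,
$$\min_\Theta\|\mathcal R+\mathcal U\Theta\mathcal V\|=\max\{\|\mathcal R|_{\ker\mathcal V}\|,\ \|\mathcal P\mathcal R\|\},$$
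where $\mathcal P$ is the orthogonal projection onto $(\operatorname{ran}\mathcal U)^\perp$.

*LMI alternative* [16]. If finitely many affine inequalities $\mathcal L_k(x)>0$ have no common solution, there are $\Xi_k\ge0$, not all zero, with $\sum_k\operatorname{tr}(\Xi_k\mathcal L_k(x))\le0$ for all $x$.

The next lemma combines an isometry argument, as in Rantzer's proof of the KYP lemma [17], with the Hankel estimate of Boyd and Doyle [18].

**Lemma 1.** *Let $A_1^TA_1+A_2^TA_2=B_1^TB_1+B_2^TB_2$, where $A_1,B_1$ have the same size and $B_2$ has full column rank. Append any sufficiently large number of zero rows to $B_2$. Then there are matrices $U_{ij}$ with $\|U_{11}\|<1$ and*
$$B_1=U_{11}A_1+U_{12}A_2,\qquad B_2=U_{21}A_1+U_{22}A_2,$$
*such that $O_t=U_{21}U_{11}^t$, $\Psi_0=U_{22}$ and $\Psi_{t+1}=O_tU_{12}$ satisfy*
$$\sum_{t\ge0}O_t^TO_t=I,\qquad\|\Psi_0\|\le1,\qquad\sum_{t\ge1}\|\Psi_t\|_*\le2\operatorname{rank}B_1.\tag{1}$$

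*Proof.* The stacked matrix $A=(A_1,A_2)$ has full column rank. Put $A^\dagger=(A^TA)^{-1}A^T$ and
$$U=(B_1A^\dagger,\ B_2A^\dagger,\ I-AA^\dagger,\ 0),$$
where the last two blocks occupy the appended rows. Then $U^TU=I$ and $UA=(B_1,B_2,0,0)$. The rows below $B_1A^\dagger$ form an injective map, so $\|U_{11}\|<1$. The first identity in (1) telescopes from $U_{21}^TU_{21}=I-U_{11}^TU_{11}$.

Since $U_{11}U_{11}^T+U_{12}U_{12}^T\le I$, the block row $[U_{11}^jU_{12}]_{j\ge0}$ is a contraction. Its range lies in $\operatorname{ran}B_1$. Hence the Hankel matrices $[\Psi_{i+j+1}]_{i,j\ge0}$ and $[\Psi_{i+j+2}]_{i,j\ge0}$ are contractions of rank at most $\operatorname{rank}B_1$. Their diagonal blocks list all $\Psi_t$, $t\ge1$. The nuclear norms of the diagonal blocks of a matrix sum to at most its nuclear norm, which proves (1). $\Box$

## 2 Problem formulation

The plant is
$$\begin{aligned}x(t+1)&=\Phi x(t)+Gu(t)+B_pp(t)+(0,w(t)),\\ q(t)&=C_qx(t)+D_qu(t),\qquad y(t)=x_a(t),\end{aligned}\tag{2}$$
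with $x=(x_a,x_{na})\in\mathbb R^{n_x}$, $x_{na}\in\mathbb R^{n_e}$ and $u\in\mathbb R^{n_u}$. The pair $(\Phi,G)$ is stabilizable, and $x_a(0)$ and $u(-1)$ are known.

Given $S>0$, a trajectory is *$(\gamma,\bar w)$-admissible* if
$$\|x_{na}(0)\|_S\le1,\qquad\sum_{t\ge0}\|w(t)\|_S\le\bar w,\qquad s(t):=\sum_{j<t}\big(\gamma^2\|q(j)\|^2-\|p(j)\|^2\big)\ge0\quad\forall t.\tag{3}$$
The choice $(\gamma,\bar w)=(1,0)$ gives the uncertainty inequality of [6], with no disturbance. We take this inequality as the definition of dynamic uncertainty, so time-varying and nonlinear operators are included. So is the *memoryless* case $p(t)=\Delta(t)q(t)$, $\|\Delta(t)\|\le1$.

The cost is
$$J=\sum_{t\ge0}c(t),\qquad c=\|x\|_{R_x}^2+\|u\|_{R_u}^2,\qquad R_x,R_u>0.$$
Fix $c_q$ such that $\|q\|^2\le c_q\,c$ for all $(x,u)$.

Let $n=n_x+n_u$, $\xi(t)=(x(t),u(t-1))\in\mathbb R^n$ and $\chi(t)=(\xi(t),u(t))$. After normalization, the prescribed bounds on $\|u(t)\|$, $\|y(t)\|$ and $\|u(t)-u(t-1)\|$ read
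$$\|Z_i\chi(t)\|\le1\qquad\forall t\ge0,\tag{4}$$
for $i=1,2,3$. Finitely many further constraints of this form, such as componentwise bounds or bounds on $x_{na}$, may be added.

**Constrained output-feedback problem.** *Given $\bar w\in[0,1]$, find a causal output feedback that ensures (4) and a uniform bound on $J$ along all $(1,\bar w)$-admissible trajectories.* $\Box$

Unlike [6], we allow the controller to have memory. It will be compared with the following class.

**Reference controllers.** Fix a horizon $N\ge1$ and numbers $\gamma>1$ and $J^*,d,\omega_i>0$. Consider arbitrary maps $u(t)=\pi_t(y(0),\dots,y(t))$. Let $\chi^\circ$ be the closed-loop trajectory for $x_{na}(0)=0$, $p=0$, $w=0$. Put $\bar z_i(t)=Z_i\chi^\circ(t)$ for $t<N$, and $\bar z_i(t)=0$ for $t\ge N$. We call $\pi$ a *reference controller* if:

- **(R1)** every $(\gamma,1)$-admissible closed-loop trajectory has $J\le J^*$ and $\|Z_i\chi(t)-\bar z_i(t)\|\le\omega_i$ for all $i,t$;
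- **(R2)** at least one of these trajectories has $p=0$, $w=0$ and $\sum_t\|q(t)\|^2>d$.

The comparison uses the constants
$$\theta=\frac{1-\gamma^{-2}}5,\qquad\Gamma=\max\Big\{3,\frac{\gamma^2c_qJ^*}{d}\Big\},\qquad\ell=\Big\lceil\frac{\ln\Gamma}\theta\Big\rceil,\qquad\Lambda=(2n_e+1)\ell,\qquad\kappa=\frac{60\,n\Lambda}{\sqrt\theta}.\tag{5}$$

**Remark 1.** Condition (R2) only asks that the uncertainty be excited, and $d$ enters $\kappa$ logarithmically. If the block $C_{q,na}$ of $C_q$ acting on $x_{na}$ is nonzero, (R2) holds for every controller and every $d<\|C_{q,na}S^{-1/2}\|^2$. Indeed, $u(0)$ is the same for $\pm x_{na}(0)$. $\Box$

## 3 Off-line design

The design parameters are weights $\lambda,\nu,\theta>0$ and back-offs $\beta_i\in(0,1]$. In this section they are arbitrary. With $v=\sqrt\lambda\,p$, write (2) as
$$\xi(t+1)=A\chi(t)+Bv(t)+Lw(t),\qquad\xi=E\chi,$$
where $Le=(0,e,0)$ inserts the unmeasured coordinates. Put
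$$\bar L=E^TL,\qquad\Pi=I-LL^T,\qquad r=\min_i(\beta_i^{-1}-1).$$
The vector $\Pi\xi(t)$ is known at time $t$. Choose $\Omega$ such that
$$\|\Omega\chi\|^2=(1+\theta)\big(\lambda\|q\|^2+\nu c\big).\tag{6}$$

The off-line problem is a semidefinite program in symmetric matrices $M,Y$, scalars $\mu,\tau\ge0$ and a plan $\bar\chi_0,\dots,\bar\chi_N$. The conditions on the matrices are
$$\begin{bmatrix}EME^T-BB^T&0\\0&I\end{bmatrix}-\begin{bmatrix}A\\\Omega\end{bmatrix}M\begin{bmatrix}A\\\Omega\end{bmatrix}^T>0,\tag{7}$$
$$\begin{gathered}\|e\|_Y^2+\|v\|^2-\|L^T(A\bar Le+Bv)\|_Y^2-\|\Omega\bar Le\|^2>0\\ \text{for all }(e,v)\ne0\text{ with }\Pi(A\bar Le+Bv)=0,\end{gathered}\tag{8}$$
$$\begin{bmatrix}M&\bar L\\\bar L^T&Y\end{bmatrix}>0,\tag{9}$$
$$\mu S-Y>0,\qquad I-\beta_i^{-2}Z_iMZ_i^T>0\quad\forall i.\tag{10}$$
Condition (8) is an LMI once a basis of the subspace is chosen.

With $\hat\xi(0)=(x_a(0),0,u(-1))$, the conditions on the plan are
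$$E\bar\chi_0=\hat\xi(0),\qquad E\bar\chi_{k+1}=A\bar\chi_k,\qquad\|Z_i\bar\chi_k\|\le1-\beta_i\quad(k<N),\tag{11}$$
$$\begin{bmatrix}M&\bar\chi_N\\\bar\chi_N^T&\tau\end{bmatrix}\ge0,\qquad\tau\le r^2,\qquad\frac1\theta\Big(\sum_{k<N}\|\Omega\bar\chi_k\|^2+\tau\Big)+\mu\le\frac1{(1+\bar w)^2}.\tag{12}$$
From a solution, define
$$\hat M=M-\bar LY^{-1}\bar L^T>0,\quad P=(E\hat ME^T)^{-1},\quad P_f=(EME^T)^{-1},\quad K=[\,0\ \ I_{n_u}]\hat ME^TP.$$

**Lemma 2.** *Let (7)–(10) hold. There are $\alpha\in(0,1)$ and a matrix $\Theta$ with the following properties. For all $\chi,v$,*
$$\|A\chi+Bv\|_{P_f}^2+\|\Omega\chi\|^2\le\alpha\big(\|\chi\|_{M^{-1}}^2+\|v\|^2\big),\qquad\|Z_i\chi\|\le\beta_i\|\chi\|_{M^{-1}}.\tag{13}$$
*Given $\zeta,e,v$, set*
$$\chi=(\zeta+Le,K\zeta),\quad\xi^+=A\chi+Bv,\quad\zeta^+=\Pi\xi^++L\Theta(\zeta,\Pi\xi^+),\quad e^+=L^T(\xi^+-\zeta^+).$$
*Then $\xi^+=\zeta^++Le^+$, and*
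$$\|\chi\|_{M^{-1}}^2\le\|\zeta\|_P^2+\|e\|_Y^2,\tag{14}$$
$$\|\zeta^+\|_P^2+\|e^+\|_Y^2+\|\Omega\chi\|^2\le\alpha\big(\|\zeta\|_P^2+\|e\|_Y^2+\|v\|^2\big).\tag{15}$$

*Proof.* Schur complements in (7) and (10) give (13). Another Schur complement gives $M\ge(I,K)P^{-1}(I,K)^T+\bar LY^{-1}\bar L^T$, and hence (14).

The map $(\zeta,e,v)\mapsto(\zeta^+,e^+,\Omega\chi)$ has the form $\mathcal R+\mathcal U\Theta\mathcal V$, with $\mathcal Uh=(Lh,-h,0)$ and $\mathcal V(\zeta,e,v)=(\zeta,\Pi\xi^+)$. Use the norms that appear in (15). On $\ker\mathcal V$, the map is a strict contraction by (8).

The squared distance of $\mathcal R(\zeta,e,v)$ from $\operatorname{ran}\mathcal U$ is the minimum of the left side of (15) over all splittings $\xi^+=\zeta^++Le^+$. Since $P_f^{-1}=P^{-1}+LY^{-1}L^T$, this minimum is $\|\xi^+\|_{P_f}^2+\|\Omega\chi\|^2$. Thus $\|\mathcal P\mathcal R\|<1$ by (13) and (14). Parrott's theorem gives (15), after increasing $\alpha<1$ if necessary. $\Box$

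Inequality (15) bounds the norm of a matrix that is affine in $\Theta$, so $\Theta$ is found from one more LMI.

## 4 Feasibility of the off-line conditions

Throughout this section a reference controller is given, and $\theta$ is as in (5). The other parameters are
$$\rho=\frac1{81\Lambda^2},\qquad\nu=\frac{\theta\rho}{J^*},\qquad\beta_i=\kappa\omega_i,\qquad\lambda\in\Big\{\frac{\rho}{2^jd}:\ j=0,\dots,\lfloor\log_2\Gamma\rfloor\Big\}.\tag{16}$$
Write $\hat Z_i=Z_i/\beta_i$, stack these matrices as $\hat Z$, and put $a=1/(\kappa\sqrt\rho)=3\sqrt\theta/(20n)$.

### 4.1 Open-loop bounds

The first step is to let the uncertainty store almost as much energy as it can. From then on, the reference controller must behave like a small-gain controller. Related extremal arguments underlie the unconstrained converse in [10]. Here $w$ can raise the stored energy further, and a pigeonhole argument limits this effect.

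**Lemma 3.** *For one of the values of $\lambda$ in (16), the following hold.*

*(a) $\sum_{t\ge0}\|\Omega\chi^\circ(t)\|^2\le2\rho$.*

*(b) Let $v,w$ be sequences starting at a finite time $t_1\le0$, with*
$$m^2:=\sum_t\|v(t)\|^2+2\rho\ell^2\Big(\sum_t\|w(t)\|_S\Big)^2<\infty.$$
*Suppose that their response from $\xi(t_1)=0$ with $u=0$ has $y(t)=0$ for $t\le0$. Then some input that vanishes for $t\le0$ gives a bounded trajectory with*
$$\sum_t\|\Omega\chi(t)\|^2\le(1-\theta)m^2,\qquad\|\hat Z_i\chi(t)\|\le am\quad\forall i,t.\tag{17}$$

*Proof.* For $k=0,\dots,\ell$, let $f(k)$ be the supremum of $s(t)$ over all times and all $(\gamma,k/\ell)$-admissible closed-loop trajectories. By (R1) and (R2),
$$d<f(0)\le\dots\le f(\ell)\le\Gamma d.$$
Since $(1+2\theta)^\ell>e^{\theta\ell}\ge\Gamma$, some $k<\ell$ has $f(k+1)<(1+2\theta)f(k)$. Choose a $(\gamma,k/\ell)$-admissible trajectory and a time $t_0$ such that $s_*=s(t_0)$ satisfies
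$$d<s_*\le\Gamma d,\qquad f(k+1)\le(1+2\theta)s_*.$$
Choose $\lambda$ in (16) with $\rho\le\lambda s_*\le2\rho$. Because $(1+2\theta)\gamma^{-2}\le1-3\theta$, every trajectory segment with $\gamma^2\sum\|q\|^2\le(1+2\theta)s_*$ and cost at most $J^*$ obeys
$$\sum\|\Omega\chi\|^2\le(1+\theta)\big((1-3\theta)\lambda s_*+\theta\rho\big)\le(1-\theta)\lambda s_*.\tag{18}$$
Along $\chi^\circ$ we have $\gamma^2\sum\|q\|^2\le f(0)\le f(k+1)$, which proves (a).

Statement (b) is homogeneous and is trivial for $m=0$, so assume $m^2=\lambda s_*$. Then $\sum\|p\|^2\le s_*$ and $\sum\|w\|_S\le1/\ell$.

Relabel $t_0$ as $t_1$. Continue the chosen closed-loop history in two ways, with $(p,w)$ and with $(-p,-w)$. Both continuations are $(\gamma,(k+1)/\ell)$-admissible. Their stored energy never exceeds $(1+2\theta)s_*$, so from $t_1$ on
$$\gamma^2\sum\|q\|^2\le2\theta s_*+\sum\|p\|^2\le(1+2\theta)s_*.$$
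Both therefore satisfy (18).

Half their difference is a trajectory of the plant, starting from rest and driven by $(p,w)$. If the two inputs agree before a time $t\le0$, the hypothesis shows that the two outputs agree up to $t$. Causality then makes the inputs agree at $t$. By induction, the half-difference has $u(t)=0$ for $t\le0$.

By convexity, the half-difference satisfies (18) and has finite cost, so it is bounded. Finally, (R1) gives $\|\hat Z_i\chi(t)\|\le\omega_i/\beta_i=1/\kappa\le am$. $\Box$

### 4.2 Matrix inequalities

A dual certificate for (7)–(10) consists of two Gram identities. One of them generates a past that is invisible in the output, and the other generates a future disturbance. Lemma 3 rules out their concatenation. Splitting a disturbance at the last instant at which it is invisible is the idea behind Arveson's distance formula [19].

**Lemma 4.** *Take $\lambda$ from Lemma 3, and let $\mu=2\rho\Lambda^2$, $\tau=16\rho/\theta$ and $\chi_N=\chi^\circ(N)$. There are $M,Y$ satisfying (7), (8), (10) and*
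$$\begin{bmatrix}M-\tau^{-1}\chi_N\chi_N^T&\bar L\\\bar L^T&Y\end{bmatrix}>0.\tag{19}$$

*Proof.* Suppose not, and apply the LMI alternative.

*Step 1: the dual identities.* Factor the multipliers as follows:

- $[F_1\ F_2]^T[F_1\ F_2]$ for (7);
- $[H\ \ {-D^T}]^T[H\ \ {-D^T}]$ for (19);
- $WW^T$ and $T_i^TT_i$ for (10), with $T=\operatorname{diag}(T_i)$.

Factoring the multiplier of (8) gives matrices $X_e,X_v,X_+$ with
$$A\bar LX_e+BX_v=LX_+.\tag{20}$$
That multiplier vanishes exactly when $X_e$ and $X_v$ do.

The coefficients of $M$ and $Y$ in the resulting affine function must vanish:
$$(F_1A+F_2\Omega)^T(F_1A+F_2\Omega)+(T\hat Z)^TT\hat Z=(F_1E)^TF_1E+H^TH,\tag{21}$$
$$X_+X_+^T+WW^T=X_eX_e^T+DD^T.\tag{22}$$
Put $m^2=\|F_1B\|_F^2+\|X_v\|_F^2+\mu\|S^{1/2}W\|_F^2$ and $Q_-=\|\Omega\bar LX_e\|_F^2$. The constant term is
$$\mathcal D=\|F_2\|_F^2+\|T\|_F^2+m^2-2\|F_1B\|_F^2-2\operatorname{tr}(H\bar LD)-Q_--\tau^{-1}\|H\chi_N\|^2,$$
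and the alternative asserts $\mathcal D\le0$.

We show that all positive semidefinite multipliers satisfying (21) and (22) obey
$$\mathcal D\ge\tfrac\theta4\big(\|F_2\|_F^2+m^2\big)+\tfrac16\|T\|_F^2,\qquad Q_-\le m^2.\tag{23}$$
Every term in (23) is linear in the multipliers. For $\epsilon>0$, add $\epsilon I$ to the multipliers of (10) and to the lower right blocks of those of (7) and (19). Add $\epsilon(\Omega^T\Omega+\hat Z^T\hat Z)$ to the upper left block of that of (19). This last matrix is positive definite, because $R_x,R_u>0$ and the rate constraint is present. Identities (21) and (22) are preserved. By continuity, it suffices to prove (23) when $H$ and $D^T$ have full column rank.

Apply Lemma 1 to (21), with $B_1=F_1E$ and $B_2=H$, to obtain $U_{ij},O_t,\Psi_t$. Apply it to (22), with $B_1=X_e^T$ and $B_2=D^T$, to obtain $\tilde U_{ij},\tilde O_t,\tilde\Psi_t$. Append the same number of zero rows to $H$ and $D^T$. The two ranks in (1) are at most $n$ and $n_e$.

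*Step 2: an identity along trajectories.* Consider a bounded trajectory on $t\ge0$ with $w=0$, and set $\eta=(F_1A+F_2\Omega)\chi$. Then
$$\eta(t)=F_1\xi(t+1)-F_1Bv(t)+F_2\Omega\chi(t),$$
$$F_1\xi=U_{11}\eta+U_{12}T\hat Z\chi,\qquad H\chi=U_{21}\eta+U_{22}T\hat Z\chi.$$
Repeated substitution and $\|U_{11}\|<1$ give, for any input,
$$H\chi(0)+\sum_{t\ge0}O_tF_1Bv(t)=\sum_{t\ge0}O_tF_2\Omega\chi(t)+\sum_{t\ge0}\Psi_tT\hat Z\chi(t).\tag{24}$$
Apply this to $\chi^\circ(N+t)$, for which $v=0$ and $\|\hat Z_i\chi^\circ(N+t)\|\le1/\kappa$. By (1) and Lemma 3(a),
$$\|H\chi_N\|\le\sqrt{2\rho}\,\|F_2\|_F+3n\|T\|_F/\kappa.$$
Consequently,
$$\tau^{-1}\|H\chi_N\|^2\le\tfrac\theta4\|F_2\|_F^2+\tfrac98\theta n^2a^2\|T\|_F^2\le\tfrac\theta4\|F_2\|_F^2+0.01\|T\|_F^2.\tag{25}$$

*Step 3: the disturbances.* For $t\ge0$, define the matrix sequences
$$e(0)=D,\quad e(-t-1)=X_e\tilde O_t^T,\quad v(-t-1)=X_v\tilde O_t^T,\quad w(-t-1)=W\tilde\Psi_t^T,$$
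$$v(t)=(O_tF_1B)^T,\qquad w(t)=0.$$
Lemma 1 gives $D=X_+\tilde U_{21}^T+W\tilde U_{22}^T$ and $X_e=X_+\tilde U_{11}^T+W\tilde U_{12}^T$. Thus $e(-t)=X_+\tilde O_t^T+W\tilde\Psi_t^T$ for all $t\ge0$. By (20), every column of $\chi=\bar Le$ is then a trajectory on $t\le0$ with $u=0$ and $y=0$.

To start from rest, fix $h\ge1$ and set $\xi(-h-1)=0$. Replace the disturbances at time $-h-1$ by $v=0$ and $w=e(-h)$. The later trajectory is unchanged.

Apply Lemma 3(b) to each column, and collect the resulting trajectories in a matrix $\chi(t)$. It satisfies $\chi(t)=\bar Le(t)$ for $-h\le t\le0$. Let $m_h^2$ be the sum over the columns of the quantities $m^2$ in that lemma. Before truncation, (1) gives
$$\sum_t\|v(t)\|_F^2=\|X_v\|_F^2+\|F_1B\|_F^2,\qquad\sum_t\|S^{1/2}w(t)\|_F\le(2n_e+1)\|S^{1/2}W\|_F.$$
Since $e(-h)\to0$, Minkowski's inequality yields $\limsup_h m_h\le m$.

Let $Q_-^h$ and $Q_+^h$ be the sums of $\|\Omega\chi(t)\|_F^2$ over $t<0$ and $t\ge0$. Then $Q_-^h\to Q_-$, and (17) gives
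$$Q_-^h+Q_+^h\le(1-\theta)m_h^2,\qquad\|T\hat Z\chi(t)\|_F\le a\,m_h\|T\|_F.\tag{26}$$
In particular, $Q_-\le m^2$.

*Step 4: the estimate.* Take the trace in (24). The left side becomes $\operatorname{tr}(H\bar LD)+\|F_1B\|_F^2$. The first sum on the right is at most $\|F_2\|_F\sqrt{Q_+^h}$.

In the second sum, the terms with $t\ge1$ contribute at most $2n\,a\,m_h\|T\|_F$, by (1) and (26). The term $t=0$ contributes at most $\sqrt{n_e}\,a\,m_h\|T\|_F$, because $\|\Psi_0\|\le1$ and $\operatorname{rank}\chi(0)\le n_e$. Hence
$$\begin{aligned}2\operatorname{tr}(H\bar LD)+2\|F_1B\|_F^2+Q_-^h&\le2\|F_2\|_F\sqrt{Q_+^h}+Q_-^h+6na\,m_h\|T\|_F\\&\le\big(1-\tfrac\theta2\big)\|F_2\|_F^2+\frac{Q_+^h+Q_-^h}{1-\theta/2}+\tfrac\theta4m_h^2+\frac{36n^2a^2}\theta\|T\|_F^2\\&\le\big(1-\tfrac\theta2\big)\|F_2\|_F^2+\big(1-\tfrac\theta4\big)m_h^2+0.81\|T\|_F^2.\end{aligned}$$
The last line uses (26) and $1-\theta\le(1-\theta/2)^2$. Letting $h\to\infty$ and adding (25) proves (23).

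*Step 5: the contradiction.* For the original multipliers, $\mathcal D\le0$ and (23) force $F_2$, $T$, $X_v$, $W$ and $Q_-$ to vanish. Since $\Omega\bar L$ is injective, $X_e=0$. Then $X_+=0$ and $D=0$, by (20) and (22).

Identity (21) now shows that $\|F_1\xi(t)\|$ is nondecreasing along every undisturbed trajectory. By stabilizability, every initial state admits such a trajectory tending to zero. Therefore $F_1=0$, and then $H=0$. All multipliers vanish, which is a contradiction. $\Box$

## 5 Output MPC strategy

### 5.1 On-line problem

The controller stores an estimate $\hat\xi(t)$ with $\xi(t)=\hat\xi(t)+Le(t)$. Writing $\bar\chi_k=(\bar\xi_k,\bar u_k)$, it solves
$$V(t)=\min_{\bar\xi_0,\bar u_0,\dots,\bar u_{N-1}}\ \|\hat\xi(t)-\bar\xi_0\|_P^2+\frac1\theta\Big(\sum_{k<N}\|\Omega\bar\chi_k\|^2+\|\bar\xi_N\|_{P_f}^2\Big)\tag{27}$$
subject to
$$\bar\xi_{k+1}=A\bar\chi_k,\qquad\|Z_i\bar\chi_k\|\le1-\beta_i\quad(k<N),\qquad\|\bar\xi_N\|_{P_f}\le r.$$
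This is a convex quadratically constrained program in $n+Nn_u$ variables. Its cost is strictly convex and the zero plan is feasible, so it has a unique minimizer, marked by a star.

With $\zeta(t)=\hat\xi(t)-\bar\xi_0^*$, the input and the next estimate are
$$u(t)=\bar u_0^*+K\zeta(t),\tag{28}$$
$$\hat\xi(t+1)=\bar\xi_1^*+\iota+L\Theta(\zeta(t),\iota),\qquad\iota=\Pi\big(\xi(t+1)-\bar\xi_1^*\big).\tag{29}$$

**Lemma 5.** *Let (7)–(10) hold, and put $b(t)=\|\zeta(t)\|_P^2+\|e(t)\|_Y^2$. Then*
$$V(t+1)+\|e(t+1)-w(t)\|_Y^2\le V(t)+\|e(t)\|_Y^2-(1-\alpha)b(t)+\lambda\big(\|p(t)\|^2-\|q(t)\|^2\big)-\nu c(t).\tag{30}$$

*Proof.* The deviation $\tilde\chi=\chi(t)-\bar\chi_0^*$ equals $(\zeta+Le,K\zeta)$. In the notation of Lemma 2, $\hat\xi(t+1)-\bar\xi_1^*=\zeta^+$ and $e(t+1)=e^++w(t)$.

Shift the optimal plan and append $\bar\chi_N=ME^TP_f\bar\xi_N^*$. This vector has $E\bar\chi_N=\bar\xi_N^*$ and $\|\bar\chi_N\|_{M^{-1}}=\|\bar\xi_N^*\|_{P_f}\le r$. By (13), the new plan is feasible and
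$$V(t+1)\le V(t)+\|\zeta^+\|_P^2-\|\zeta\|_P^2-\theta^{-1}\|\Omega\bar\chi_0^*\|^2.$$
Add (15), and use
$$\|\Omega\tilde\chi\|^2+\theta^{-1}\|\Omega\bar\chi_0^*\|^2\ge(1+\theta)^{-1}\|\Omega\chi(t)\|^2=\lambda\|q(t)\|^2+\nu c(t).\qquad\Box$$

### 5.2 Algorithm and main result

---

**Off-line phase**

- **A1.** Choose $\theta,\nu,\beta_i$ and candidate values of $\lambda$. For a specification $(\gamma,J^*,d,\omega_i)$, use (5) and (16).
- **A2.** Solve (7)–(12) for each candidate until one is feasible.
- **A3.** Compute $P,P_f,K$ and $\Theta$.

**On-line phase**

- **B1.** Solve (27) and apply (28).
- **B2.** Measure $y(t+1)$, update (29), increase $t$ and return to B1.

---

**Theorem 1.** *Consider the problem of Section 2, with $N\ge1$ and $\bar w\in[0,1]$.*

*(i) Suppose that (7)–(12) are feasible for some design parameters. Then (27) has a solution at all times. Every $(1,\bar w)$-admissible closed-loop trajectory satisfies (4) and $J\le1/\nu$, so $x(t)\to0$ and $u(t)\to0$. For memoryless uncertainty and $w=0$, the closed loop is exponentially stable, uniformly in $\Delta$.*

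*(ii) Suppose that a reference controller exists and that, with $\kappa$ from (5),*
$$\kappa\omega_i\le\tfrac12,\qquad\|\bar z_i(t)\|+\kappa\omega_i\le1\qquad\forall i,\ t<N.\tag{31}$$
*Then one of the $1+\lfloor\log_2\Gamma\rfloor$ programs given by (5) and (16) is feasible. The resulting controller has all the properties in (i), with $J\le81\Lambda^2J^*/\theta$.*

*(iii) In particular, suppose that some causal controller satisfies (R2), and ensures $J\le J^*$ and $\|Z_i\chi(t)\|\le1/(4\kappa)$ along all $(\gamma,1)$-admissible trajectories. Then the conclusion of (ii) holds for every $N\ge1$, with $\beta_i=1/2$.*

*Proof.* (i) Solvability of (27) was noted above. Take $\gamma=1$ in the definition of $s(t)$, and put
$$\sigma(t)=\lambda s(t)+\nu\sum_{j<t}c(j)\ge0,\qquad\varphi(t)^2=V(t)+\|e(t)\|_Y^2+\sigma(t).$$
By (30), the triangle inequality and (10),
$$\varphi(t+1)\le\varphi(t)+\sqrt\mu\,\|w(t)\|_S.$$
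The off-line plan is feasible for (27) at $t=0$, because (12) gives $\|E\bar\chi_N\|_{P_f}^2\le\tau\le r^2$. Also $\|e(0)\|_Y^2\le\mu$. By (12), both $\varphi(0)$ and $\sqrt\mu$ are at most $1/(1+\bar w)$. Thus $\varphi(t)\le1$ for all $t$.

It follows that $\nu J\le1$ and $b(t)\le1$. By (13) and (14),
$$\|Z_i\chi(t)\|\le\|Z_i\bar\chi_0^*\|+\beta_i\sqrt{b(t)}\le1.$$

Now let $\|p(t)\|\le\|q(t)\|$ and $w=0$. For $\mathcal W=V+\|e\|_Y^2$, inequality (30) gives
$$\mathcal W(t)-\mathcal W(t+1)\ge(1-\alpha)b(t)+\nu c(t).$$
By (2) and (15), a fixed multiple of the right side bounds $\|\xi(t+1)\|^2$ and $\|e(t+1)\|^2$. The zero plan gives $V\le\|\hat\xi\|_P^2$. So, for a constant $C$ independent of $\Delta$,
$$\mathcal W(t+1)+\|\xi(t+1)\|^2+\|\hat\xi(t+1)\|^2\le C\big(\mathcal W(t)-\mathcal W(t+1)\big).$$
Hence $\mathcal W$, $\xi$ and $\hat\xi$ decay geometrically. Since $\mathcal W(0)$ is at most a fixed multiple of $\|\xi(0)\|^2$, exponential stability follows.

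(ii) Take $\lambda,M,Y,\mu,\tau$ from Lemma 4, and let $\bar\chi_k=\chi^\circ(k)$. Inequality (19) implies (9) and the first condition in (12). Conditions (31) give (11) and $r\ge1$. Since $1\le1/\theta\le\Lambda$, we have $\tau\le16/81\le r^2$. Lemma 3(a) then gives
$$\frac1\theta\Big(\sum_{k<N}\|\Omega\bar\chi_k\|^2+\tau\Big)+\mu\le\frac{2\rho}\theta+\frac{16\rho}{\theta^2}+2\rho\Lambda^2\le\frac{20}{81}<\frac1{(1+\bar w)^2}.$$
Thus (7)–(12) hold, and $1/\nu=81\Lambda^2J^*/\theta$.

(iii) Such a controller satisfies (R1) and (31) with $\omega_i=1/(2\kappa)$. $\Box$

**Remark 2.** Only the tube widths are multiplied by $\kappa$ in (31). The first $N$ nominal moves of the reference controller are used unchanged. Failure of Step A2 also becomes informative: with the parameters (5) and (16), it proves that no causal controller satisfies (R1), (R2) and (31). $\Box$

**Remark 3.** Part (i) covers memoryless uncertainty, but part (ii) makes no comparison with controllers that tolerate only memoryless or only time-invariant uncertainty. The persistent disturbances and dynamic multipliers of [7] are not treated. The factor $\kappa$ is a worst-case bound and is not claimed to be sharp. Some dependence on the order is to be expected, since ellipsoidal peak bounds can lose a factor proportional to it even for a known autonomous system (Feron's example in [16]). $\Box$

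The reference controller must tolerate $w$ even when the design uses $\bar w=0$. The last result shows that this hypothesis cannot simply be dropped.

**Theorem 2.** *Consider instances with rational data, nilpotent $\Phi$, the input, output and rate constraints, and a given $J^*$. Compute $\kappa$ from (5) with $\gamma=2$ and $d=1$. It is NP-hard to distinguish between the following cases.*

*(a) Some causal controller satisfies (R2), and ensures $J\le J^*$ and $\|Z_i\chi(t)\|\le2^{-n}/(4\kappa)$ along all $(2,0)$-admissible trajectories.*

*(b) Every causal controller violates the output constraint along some $(1,0)$-admissible trajectory with memoryless uncertainty.*

The proof is in the Appendix. Suppose that a polynomial-time design test guaranteed the constraints whenever it succeeded, and satisfied Theorem 1(iii) with $(\gamma,0)$ in place of $(\gamma,1)$. It would separate (a) from (b), and so imply P = NP.

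## References

1. M. V. Kothare, V. Balakrishnan, M. Morari, Robust constrained model predictive control using linear matrix inequalities, *Automatica* 32, 1996.
2. A. Casavola, D. Famularo, G. Franzè, Robust constrained predictive control of uncertain norm-bounded linear systems, *Automatica* 40, 2004.
3. D. Q. Mayne, S. V. Raković, R. Findeisen, F. Allgöwer, Robust output feedback model predictive control of constrained linear systems, *Automatica* 42, 2006.
4. C. Løvaas, M. M. Seron, G. C. Goodwin, Robust output-feedback model predictive control for systems with unstructured uncertainty, *Automatica* 44, 2008.
5. J. Köhler, M. A. Müller, F. Allgöwer, Robust output feedback model predictive control using online estimation bounds, arXiv:2105.03427.
6. G. Franzè, M. Mattei, L. Ollio, V. Scordamaglia, A norm-bounded based MPC strategy for uncertain systems under partial state availability, arXiv:1807.07819.
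7. L. Schwenkel, J. Köhler, M. A. Müller, F. Allgöwer, Output-feedback model predictive control under dynamic uncertainties using integral quadratic constraints, arXiv:2504.00196.
8. L. Schwenkel, J. Köhler, M. A. Müller, C. W. Scherer, F. Allgöwer, Multi-objective robust controller synthesis with integral quadratic constraints in discrete-time, arXiv:2503.22429.
9. J. D. Schiller, P. Buschermöhle, M. A. Müller, A unified framework for the theoretical analysis of output-feedback MPC, arXiv:2612.19720.
10. A. V. Savkin, I. R. Petersen, Nonlinear versus linear control in the absolute stabilizability of uncertain systems with structured uncertainty, *IEEE Trans. Automat. Control* 40, 1995.
11. A. A. Stoorvogel, Nonlinear $L_1$ optimal controllers for linear systems, *IEEE Trans. Automat. Control* 40, 1995.
12. P. Gahinet, P. Apkarian, A linear matrix inequality approach to $H_\infty$ control, *Int. J. Robust Nonlinear Control* 4, 1994.
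13. C. Scherer, P. Gahinet, M. Chilali, Multiobjective output-feedback control via LMI optimization, *IEEE Trans. Automat. Control* 42, 1997.
14. M. N. Zeilinger, D. M. Raimondo, A. Domahidi, M. Morari, C. N. Jones, On real-time robust model predictive control, *Automatica* 50, 2014.
15. S. Parrott, On a quotient norm and the Sz.-Nagy–Foiaş lifting theorem, *J. Funct. Anal.* 30, 1978.
16. S. Boyd, L. El Ghaoui, E. Feron, V. Balakrishnan, *Linear Matrix Inequalities in System and Control Theory*, SIAM, 1994.
17. A. Rantzer, On the Kalman–Yakubovich–Popov lemma, *Systems Control Lett.* 28, 1996.
18. S. Boyd, J. Doyle, Comparison of peak and RMS gains for discrete-time systems, *Systems Control Lett.* 9, 1987.
19. W. Arveson, Interpolation problems in nest algebras, *J. Funct. Anal.* 20, 1975.

## Appendix

### Proof of Theorem 2

The symbols introduced here are local to the proof. Take a 3-SAT formula with $k$ variables and $r$ clauses. Literal $2i-1$ states that variable $i$ is $0$, and literal $2i$ states that it is $1$. Let $D_t$ be the diagonal $0/1$ matrix marking the clauses that contain literal $t$. Fix an integer $b\ge2$, to be chosen below, and put $\delta=b^{-2k}/(2k)$.

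*The plant.* The inputs are $u_0\in\mathbb R^r$ and scalars $u_1,\dots,u_k$. The unmeasured states are $h_0,\dots,h_{2k+1}\in\mathbb R^r$, with $h_0^+=0$ and $h_{j+1}^+=h_j$. The matrix $S$ weights $h_0$ by $1$ and the other cells by $\delta^{-2}$.

The measured states are:

- a shift register $c_0,\dots,c_{2k}$, initialized so that $c_j(t)=1$ if $t=j$ and $c_j(t)=0$ otherwise;
- the previous values of $u_1,\dots,u_k$, initially zero;
- two vectors, initially zero, with
$$y_1^+=\sum_{j=1}^{2k}b^jD_jh_j+p,\qquad y_2^+=h_{2k+1}-u_0.$$

The components of $q(t)$ are
$$b^{2i-1}u_i(t),\qquad b^{2i}\big(u_i(t-1)-c_{2i}(t)\big),\qquad i=1,\dots,k.$$
The matrix $\Phi$ is nilpotent. The output bound is $1/4$. All measured states other than $y_2$ are stored multiplied by a small positive rational factor, which does not change the information they carry. Take $R_x=I$, $R_u=I$ and $u(-1)=0$.

*Satisfiable formulas.* Let $u_i(2i-1)$ be the value of variable $i$ in a satisfying assignment, and let $u_i$ vanish at all other times. Then $q$ is supported on $1\le t\le2k$, with $\|q(t)\|\le b^t$ and $\sum\|q\|^2\ge b^2>1$. Moreover, $q(t)=0$ whenever literal $t$ is true. At such a time, (3) with $\gamma=2$ gives $\|p(t)\|\le3b^{t-1}$.

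The initial contents of the cells other than $h_0$ contribute at most $1$ to $y_1$. Hence, at such a time,
$$\|b^{-t}y_1(t+1)-D_th_0(0)\|\le4/b.$$
Every clause contains a true literal, so by time $2k+1$ each component of $h_0(0)$ is known to within $4/b$. Apply this estimate as $u_0(2k+1)$, and set $u_0=0$ at all other times. Then $\|y_2(t)\|\le4\sqrt r/b$ for all $t$.

The energies of all signals are at most $b^{O(k)}$ times a polynomial in $k$ and $r$, uniformly over satisfying assignments. We can therefore fix the scale factor, the input and rate bounds, and $J^*$ in advance, with $O(k\log b+\log r)$ bits each, so that $\|Z_i\chi(t)\|\le20\sqrt r/b$ and $J\le J^*$.

The dimension $n$ is polynomial in $k,r$ and independent of $b$, while $\kappa$ is polynomial in $k,r,\log b$. Some $b$ of polynomial bit length thus satisfies $20\sqrt r/b\le2^{-n}/(4\kappa)$. This is case (a).

*Unsatisfiable formulas.* Run any causal controller with $x_{na}(0)=0$ and $p=0$. Call literal $t$ *noisy* if $\|q(t)\|\ge b^t/2$. One of $|u_i(2i-1)|$ and $|u_i(2i-1)-1|$ is at least $1/2$, so every variable has a noisy literal. Choose one for each variable and declare it false. The resulting assignment violates some clause $j$, and all literals of that clause are noisy.

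Let $h_0(0)$ be plus or minus half the $j$-th unit vector, with the other cells zero. Set $p(t)=-b^tD_th_0(0)$ for $1\le t\le2k$, and $p(t)=0$ otherwise. By induction, the outputs and inputs up to time $2k+1$ are those of the original run. Hence $\|p(t)\|\le\|q(t)\|$ for all $t$, and $u_0(2k+1)$ is the same for both signs. For one sign, $\|y_2(2k+2)\|\ge1/2>1/4$. This is case (b). $\Box$
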